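# Determinantal Split Knockoffs: The Sharp Price of a Shared Reference in Group-wise Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

Split Group Knockoffs audit language models by comparing each one with the same reference model, so every contrast contains the same noise. We ask how far from the reference $s$ outliers must lie before any statistic with valid null signs can find them through the knockoff threshold. For scalar contrasts, fixed-design knockoffs are known to need a distance of about $\sqrt s$. We show that groups behave differently. If the deviations are spread over $d\ge3$ dimensions, the sharp order is $s^{1/d}$, although group knockoffs and Split Group Knockoffs still need $\sqrt s$. The order $s^{1/d}$ is attained by *Determinantal Split Knockoffs*, which draw their signs from a determinantal law. They have the exact sign-flip property, and so control the group false discovery rate in finite samples, under exchangeability alone. The matching impossibility result comes from a new inequality between the number of discoveries and the hitting probabilities of martingales in parameter space.

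## 1. Introduction

An audit of large language models asks which of several test models behave differently from a reference. Chen et al. (2026) describe each model by a block of regression coefficients and treat its difference from the reference block as a group. Their Split Group Knockoff (SGK) procedure gives each group a signed statistic and applies the knockoff threshold. Control of the false discovery rate (FDR) rests on one property: given all magnitudes and all other signs, a null sign is at least as likely to be negative as positive.

This property is hard to arrange in an audit, because an error in the reference moves all contrasts together. Knockoff copies remove the dependence, in effect, by adding noise, and the amount needed grows with the number of models. This raises a question. *Is the loss forced by the sign property, or only by the way knockoff copies achieve it? Does it matter that the contrasts are vectors?*

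The answer depends on the dimension $d$ spanned by the deviations. For $d=2$, the loss is forced up to a logarithmic factor. For $d\ge3$, a polynomial factor can be recovered, and we determine its order.

We make three contributions.

- We introduce *Determinantal Split Knockoff (DSK)*. Exchanging a null model with the reference changes every contrast, but it only reverses the sign of each determinant containing that model's contrast. This gives exactly fair null signs without knockoff copies.

- We bound the power of every statistic with the sign property, for any design and transformation. For $s$ outliers and $d\ge3$, the bound matches DSK and gives the threshold $s^{1/d}$.

- We prove that SGK and group knockoffs need distance $\sqrt s$ in every fixed dimension, however they are tuned. With $k$ test models and groups of size $\log k$, there are audits where they make $O(\log^2k)$ discoveries and DSK makes order $k$.

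## 2. Related Work

The knockoff filter (Barber & Candès, 2015) was extended to groups by Dai & Barber (2016), to transformed parameters by Cao et al. (2024), and to groups of transformed parameters by Chen et al. (2026). Its power can be improved by better copies (Spector & Janson, 2022) and better statistics (Spector & Fithian, 2022). Comparison with a common control (Dunnett, 1955) has remained a hard case. Fithian & Lei (2022) found knockoffs almost powerless there. The closest work to ours is Li & Fithian (2021), who named this failure *whiteout*. They proved that, for scalar contrasts with a constant fraction of non-nulls, every fixed-design knockoff method needs effects of roughly $\sqrt s$.

Known remedies change the selection rule. Luo et al. (2022) add conditionally calibrated tests. Zhang (2026) shows that marginal symmetry lets the FDR tend to $1/2$ under a shared factor, and adjusts the nominal level using conditional sign odds. We keep both the threshold and the exact sign-flip property. Our construction uses nonsymmetric determinantal laws (Gartrell et al., 2019; Poinas, 2024) and nearest-neighbor matching of noisy vectors (Collier & Dalalyan, 2016). The antisymmetry we exploit is the familiar one of Slater determinants. To our knowledge, neither its use for knockoff signs nor the dependence of whiteout on dimension has appeared before.

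## 3. Determinantal Split Knockoff

Model $0$ is the reference and models $1,\dots,k$ are tested. All answer the same questions:
$$
y_j=X_\circ\beta_j^*+\varepsilon_j\quad(0\le j\le k),\qquad \gamma_l^*=\beta_l^*-\beta_0^*\in\mathbb R^g\quad(1\le l\le k).\tag{1}
$$
The errors are independent standard Gaussian vectors. We choose coordinates with $X_\circ^\top X_\circ=I_g$, so distances are measured in standard errors. This is the auditing instance of the model $y=X\beta^*+\varepsilon$, $\gamma^*=D\beta^*$ of Chen et al. (2026), with $X=I_{k+1}\otimes X_\circ$. Matrix responses are covered by vectorization.

Let $S_0=\{l:\gamma^*_l=0\}$, let $S_1$ be the set of remaining groups (the outliers), and let $s=|S_1|$. For $W\in\mathbb R^k$, $q\in(0,1)$ and $a\in\{0,1\}$, define
$$
T_q^a=\min\left\{\lambda:\frac{a+|\{l:W_l\le-\lambda\}|}{1\vee|\{l:W_l\ge\lambda\}|}\le q\right\},\qquad \widehat S=\{l:W_l\ge T_q^a\}.\tag{2}
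$$
Here $\lambda$ ranges over the nonzero $|W_l|$, and $\min\emptyset=\infty$. We write $\mathrm{Power}=\mathbb E|\widehat S\cap S_1|/s$, and let $\phi_l$ be the map that negates coordinate $l$.

### 3.1. Procedure of Determinantal Split Knockoff

Fix an odd integer $b$ and divide the questions into folds $0,1,\dots,b$. Let $\widehat\beta_j^{(i)}$ be the estimate of $\beta_j^*$ from fold $i$.

*Step I. Magnitudes and matching on fold 0.* Set
$$
Z_l=\|\widehat\beta^{(0)}_l-\widehat\beta^{(0)}_0\|,\qquad m(x)=\arg\min_{0\le j\le k}\|x-\widehat\beta_j^{(0)}\|,\qquad f(x)=\tfrac12e_{m(x)}.
$$
Here $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$, $e_0=0$, and ties go to the smallest index.

*Step II. Signs on each fold $i\ge1$.* Let $A^{(i)}$ be the $k\times k$ matrix with $l$-th row $f(\widehat\beta_l^{(i)})-f(\widehat\beta_0^{(i)})$. Independently for each fold, draw $\xi^{(i)}\in\{-1,1\}^k$ with
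$$
\mathbb P(\xi^{(i)}=x\mid\text{all estimates})=2^{-k}\det\big(I_k+\operatorname{diag}(x)A^{(i)}\big).\tag{3}
$$
Appendix A shows that (3) is a probability distribution that can be sampled in polynomial time.

*Step III. Voting and selection.* Apply (2) to
$$
W_l=Z_l\cdot\operatorname{sign}\Big(\sum_{i=1}^b\xi_l^{(i)}\Big).
$$
We call the procedure DSK when $a=0$ and DSK+ when $a=1$.

If fold $i$ matches model $l$ to itself and matches the reference elsewhere, then $\xi^{(i)}_l=1$ with probability $3/4$. The vote amplifies this bias. The off-diagonal entries of $A^{(i)}$ cancel the dependence among null signs that the reference would otherwise cause.

**Theorem 3.1** (FDR Control of DSK). *Suppose the arrays $(\widehat\beta_0^{(i)},\dots,\widehat\beta_k^{(i)})$, $0\le i\le b$, are independent. Suppose also that, for $i\ge1$ and $l\in S_0$, exchanging entries $0$ and $l$ preserves the law of the $i$-th array. Then $\phi_lW$ has the same law as $W$ for each $l\in S_0$, and:*

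*(i) (**Modified group-FDR of DSK**).* $\ \mathbb E\Big[\dfrac{|\widehat S\cap S_0|}{|\widehat S|+q^{-1}}\Big]\le q$.

*(ii) (**Group-FDR of DSK+**).* $\ \mathbb E\Big[\dfrac{|\widehat S\cap S_0|}{|\widehat S|\vee1}\Big]\le q$.

The hypotheses hold in (1) whenever the same estimator is used for all models. They also allow heavy tails, an unknown noise covariance, and random question effects shared by the models. Appendix B.1 gives the proof.

*Remark 3.2* (Other graphs). Suppose $D$ is the difference operator of any graph, as in the fused Lasso. Give edge $uv$ the row $f(\widehat\beta_u^{(i)})-f(\widehat\beta^{(i)}_v)$, where $f$ is any map learned on fold 0 with $\|f(x)\|_1\le1/2$. Theorem 3.1 then holds if exchanging the endpoints of a null edge preserves the law of each array. The proof is the same, since this exchange negates the edge's row and adds multiples of it to other rows.

### 3.2. Selection Power

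**Assumption 3.3.** The estimates are independent, and $\widehat\beta^{(i)}_j\sim\mathcal N(\beta_j^*,\tau^2I_g)$ with $\tau^2=b+1$.

Least squares satisfies this when the folds have equal Gram matrices. With a known noise level, it can be arranged for every design by data fission (Leiner et al., 2025). Take $\widehat\beta_j^{(i)}=X_\circ^\top y_j+\tau(G_j^{(i)}-\bar G_j)$, where the $G_j^{(i)}$ are independent standard Gaussian vectors and $\bar G_j$ is their average over $i$.

We measure how crowded the outliers are by
$$
\rho=\frac1s\sum_{l\in S_1}\min\Big\{1,\sum_{0\le j\le k,\ j\ne l}\psi(\|\beta_l^*-\beta_j^*\|)\Big\},\qquad
\psi(\delta)=\exp\Big(-\frac{\delta^4}{18\tau^2(\delta^2+2g\tau^2)}\Big).
$$
Let $\eta_b=\mathbb P\{\mathrm{Bin}(b,3/4)<b/2\}$. Hoeffding's inequality gives $\eta_b\le e^{-b/8}$.

**Theorem 3.4** (Power of DSK). *Under Assumption 3.3, both DSK and DSK+ satisfy:*

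*(i) (Finite samples). If $s\ge2/q$, then $\mathrm{Power}\ge1-\frac4q(\eta_b+2b\rho)$.*

*(ii) (Few folds). Fix $b$ with $\eta_b<q/(1+q)$. If $s\to\infty$ and $\rho\to0$, then $\liminf\mathrm{Power}\ge1-\eta_b$.*

The proof is in Appendix B.2. At $q=0.2$, part (ii) applies with $b=3$ and gives limiting power at least $27/32$.

Direct substitution shows that $\rho\le1/k$ if each outlier is at distance at least
$$
\tau\max\{9\sqrt{\log k},\ 4(g\log k)^{1/4}\}\tag{4}
$$
from every other model. This is the order of the matching threshold of Collier & Dalalyan (2016).

### 3.3. Limits of the Sign Property

In this subsection $X$ and $D$ are arbitrary, $y\sim\mathcal N(X\beta,I)$, and $\mathcal H_l=\{\beta:(D\beta)_l=0\}$ is the null space of group $l$.

**Definition 3.5.** A possibly randomized statistic $W$ is *conservative* if
$$
\mathbb P_\beta(W\in B)\le\mathbb P_\beta(\phi_lW\in B)
$$
for every $l$, every $\beta\in\mathcal H_l$, and every Borel set $B\subseteq\{w:w_l>0\}$.

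This is the sign property of the introduction. It suffices for FDR control with $a=1$, by the leave-one-out argument of Barber et al. (2020). It holds for SGK and for every statistic with the sign-flip property, including DSK. Put
$$
c_q=\log\frac2{1+q}+q\log\frac{2q}{1+q}>0.
$$

**Theorem 3.6** (Hitting Inequality). *Let $M_0=\beta^*,M_1,\dots,M_N$ be a martingale in parameter space that takes finitely many values. Suppose it visits each $\mathcal H_l$ with probability at least $\omega>0$. Then for every conservative $W$,*
$$
\mathbb E_{\beta^*}|\widehat S|\le\frac{\mathbb E\|X(M_N-\beta^*)\|^2+2\log\{1+4/(\omega c_q)\}}{\omega c_q}.
$$

The proof is in Appendix B.3. A comparison with a single null parameter would have to make many groups null at once. The martingale may make them null one after another, and only its final displacement enters the bound.

## 4. Behavior Auditing with a Shared Reference

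### 4.1. Modeling and Setup

We return to (1). Call $\beta^*$ a *$(d,t)$-configuration* if all $\gamma_l^*$ lie in one $d$-dimensional subspace of $\mathbb R^g$ and have norm at most $t$. DSK does not use this subspace. Our impossibility results allow the statistic to be designed with full knowledge of $\beta^*$.

The following class contains the existing fixed-design constructions.

**Definition 4.1.** $W$ is a *reflection statistic* if there are orthogonal projections $\Pi_1,\dots,\Pi_k$ with mutually orthogonal ranges such that $\Pi_lX\beta=0$ for all $\beta\in\mathcal H_l$, and
$$
W_l(y)>0\ \Longrightarrow\ W(y-2\Pi_ly)=\phi_lW(y).
$$
We allow this to hold conditionally on auxiliary randomness and a held-out subsample. In that case $X$ and $y$ denote the remaining rows, and the projections may depend on the subsample.

Appendix C verifies the definition for SGK and group knockoffs.

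### 4.2. Results

**Theorem 4.2** (Cost of the Reference). *Let $\beta^*$ be a $(d,t)$-configuration with $d,s\ge2$.*

*(i) (Conservative statistics). Every conservative statistic satisfies*
$$
\mathbb E|\widehat S|\le C_{d,q}\,(t^2+\log s)\times\begin{cases}\log s,&d=2,\\ s^{1-2/d},&d\ge3.\end{cases}
$$

*(ii) (Reflection statistics). Every reflection statistic satisfies $\mathbb E|\widehat S|\le C_q(1+dt^2)$.*

The constants do not depend on $k$ or $g$. For (i), we let the reference perform a random walk among the outliers. In the plane it comes near each outlier with probability of order at least $1/\log s$. In higher dimensions the walk is transient, and the bound drops to order $s^{2/d-1}$. Appendix B.4 has the details.

**Corollary 4.3** (Sharp Threshold). *Fix $q$ and $g\ge d\ge2$. Let $s\to\infty$ with $\log k=O(s^{2/d})$. Draw the nonzero $\gamma_l^*$ independently and uniformly from the ball of radius $t$ in a $d$-dimensional subspace.*

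*(i) If $t/s^{1/d}\to\infty$, then DSK+, under Assumption 3.3 and with $b\to\infty$ slowly enough, has FDR at most $q$ and average power tending to $1$.*

*(ii) If $d\ge3$ and $t/s^{1/d}\to0$, then every conservative statistic has power tending to $0$. For $d=2$, the same holds if $t/\sqrt{s/\log s}\to0$.*

*(iii) If $t/\sqrt s\to0$, then every reflection statistic has power tending to $0$.*

*Table 1. Order of the radius $t$ in Corollary 4.3.*

| | $d=2$ | $d\ge3$ |
|---|---|---|
| Necessary for SGK and group knockoffs | $\sqrt s$ | $\sqrt s$ |
| Necessary for any conservative statistic | $\sqrt{s/\log s}$ | $s^{1/d}$ |
| Sufficient for DSK | $\sqrt s$ | $s^{1/d}$ |

The gap widens when the groups grow.

**Corollary 4.4** (Groups of Logarithmic Size). *Fix $q$ and $b$ with $\eta_b<q/(1+q)$. Let $g=\lceil\log(k+1)\rceil$ and $s=\lfloor k/2\rfloor$. There are configurations with $t=O(\sqrt{\log k})$ on which DSK+, under Assumption 3.3, finds at least $(1-\eta_b-o(1))s$ outliers in expectation, while every reflection statistic has $\mathbb E|\widehat S|=O(\log^2k)$.*

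Both corollaries are proved in Appendix B.5.

## 5. Conclusion

For deviations spread over $d\ge3$ dimensions, the sign property requires a radius of order $s^{1/d}$. The larger radius $\sqrt s$ needed by existing methods comes from their construction, and determinantal signs avoid it.

These limits concern the threshold (2) with conservative signs. They do not restrict other FDR procedures: in the Gaussian model with fixed $g$, Bonferroni needs only a distance of order $\sqrt{\log k}$. Our results are theoretical, with unoptimized constants, and the advantage of DSK requires many outliers that differ from one another. Two questions remain open. The first is the factor $\sqrt{\log s}$ at $d=2$. The second is whether Theorem 3.6 is sharp for other transformations $D$.

## A. Construction of Determinantal Signs

Write $x_S=\prod_{l\in S}x_l$, and let $A_{SS}$ denote a principal submatrix. The positivity claim below is equivalent to Proposition 2.3 of Poinas (2024). We include a short proof.

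**Lemma A.1.** *Suppose each row of $A\in\mathbb R^{k\times k}$ has $\ell_1$ norm at most $1$. Then $x\mapsto2^{-k}\det(I+\operatorname{diag}(x)A)$ is a probability distribution on $\{-1,1\}^k$, and a draw $\xi$ from it satisfies $\mathbb E\,\xi_S=\det A_{SS}$.*

*Proof.* The spectral radius of $\operatorname{diag}(x)A$ is at most $1$. Hence $\det(I+u\operatorname{diag}(x)A)$ has no zero for $0\le u<1$, and by continuity it is nonnegative at $u=1$. Expansion in principal minors gives
$$
\det(I+\operatorname{diag}(x)A)=\sum_{S\subseteq[k]}x_S\det A_{SS}.\tag{5}
$$
The characters $x_S$ are orthonormal under the uniform law, which gives both the total mass and the moments. $\square$

Each $A^{(i)}$ satisfies the row condition. By (5), the first $r$ signs have a law of the same form with matrix $A_{[r][r]}$. The signs can therefore be drawn one at a time, using ratios of determinants as conditional probabilities.

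## B. Proof

### B.1. Proof of Theorem 3.1

Condition on fold 0, which fixes $Z$ and $f$. Fix $i\ge1$ and $l\in S_0$, and let $A_1,\dots,A_k$ be the rows of $A^{(i)}$. Exchanging $\widehat\beta^{(i)}_0$ and $\widehat\beta^{(i)}_l$ has the effect
$$
A_l\mapsto-A_l,\qquad A_j\mapsto A_j-A_l\quad(j\ne l).
$$
For every $S\ni l$, this negates $\det A^{(i)}_{SS}$. The exchange preserves the law of the array, so $\mathbb E\det A_{SS}^{(i)}=0$. By (5),
$$
\mathbb P(\xi^{(i)}=x)=2^{-k}\sum_{S\subseteq S_1}x_S\,\mathbb E\det A^{(i)}_{SS}.
$$
The right side does not involve the null coordinates of $x$. Thus the null coordinates of $\xi^{(i)}$ are independent fair signs, independent of the non-null coordinates.

The vectors $\xi^{(1)},\dots,\xi^{(b)}$ are independent and $b$ is odd, so their coordinatewise majority has the same property. Consequently, given $|W|$ and the non-null statistics, the signs of the nonzero null statistics are independent and fair. This is the only hypothesis used to prove bounds (i) and (ii) for the threshold (2) in Barber & Candès (2015); see also Candès et al. (2018, Theorem 3.4). $\square$

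### B.2. Proof of Theorem 3.4

Call an outlier $l$ *good* if:

1. $m(\widehat\beta_l^{(i)})=l$ for all $i\ge1$;
2. $m(\widehat\beta_0^{(i)})\ne l$ for all $i\ge1$;
3. $Z_l>Z_j$ for all $j\in S_0$.

Let $\mathcal G$ be the set of good outliers, and put $\Sigma_l=\sum_{j\ne l}\psi(\|\beta^*_l-\beta^*_j\|)$. A failure of condition 1, 2 or 3 implies the event of Lemma B.1 below for a triple of the respective form
$$
(\widehat\beta_l^{(i)},\widehat\beta_l^{(0)},\widehat\beta_j^{(0)}),\qquad(\widehat\beta_0^{(i)},\widehat\beta_0^{(0)},\widehat\beta_l^{(0)}),\qquad(\widehat\beta_0^{(0)},\widehat\beta_j^{(0)},\widehat\beta_l^{(0)}),
$$
with $j\neq l$ in the first and $j\in S_0$ in the third. A union bound gives
$$
\mathbb P(l\notin\mathcal G)\le b\Sigma_l+(b+|S_0|)\psi(\|\gamma_l^*\|)\le2b\Sigma_l.
$$
Hence $\mathbb E(s-|\mathcal G|)\le2b\rho s$.

Given the estimates, $A^{(i)}_{\mathcal G\mathcal G}=I/2$ for every $i\ge1$. By Lemma A.1, the signs $\xi_l^{(i)}$ with $l\in\mathcal G$ are then independent, and each is positive with probability $3/4$. So $P=|\{l\in\mathcal G:W_l>0\}|$ is conditionally $\mathrm{Bin}(|\mathcal G|,1-\eta_b)$, and
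$$
\mathbb E(s-P)\le s(\eta_b+2b\rho).\tag{6}
$$

Suppose $\mathcal G\ne\emptyset$ and take $\lambda=\min_{l\in\mathcal G}Z_l$, which is almost surely positive. No null has magnitude at least $\lambda$. So at least $P$ statistics are $\ge\lambda$ and at most $s-P$ are $\le-\lambda$. Therefore
$$
1+s-P\le qP\ \Longrightarrow\ T_q^a\le\lambda\ \Longrightarrow\ |\widehat S\cap S_1|\ge P.\tag{7}
$$

(i) If $s-P\le qs/4$, then $1+s-P\le3qs/4\le qP$, so at most $s-P$ outliers are missed. Otherwise at most $s<4(s-P)/q$ are missed. In both cases the number missed is at most $4(s-P)/q$. Now apply (6).

(ii) Here $|\mathcal G|/s\to1$ and $P/s\to1-\eta_b$ in probability. Since $\eta_b<q(1-\eta_b)$, the premise of (7) holds with probability tending to $1$. $\square$

**Lemma B.1.** *Let $Y_1,Y_2,Y_3$ be independent Gaussian vectors with covariance $\tau^2I_g$ and means $\theta,\theta,\theta+\mu$. Then*
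$$
\mathbb P(\|Y_1-Y_3\|\le\|Y_1-Y_2\|)\le\psi(\|\mu\|).
$$

*Proof.* By scaling, take $\tau=1$, and put $\delta=\|\mu\|$. The event is $\langle U,V\rangle\le0$, where
$$
U=Y_3-Y_2\sim\mathcal N(\mu,2I),\qquad V=Y_3+Y_2-2Y_1\sim\mathcal N(\mu,6I).
$$
These vectors are uncorrelated and hence independent. For $0\le u\le1/6$, integrating over $V$ and then $U$ gives
$$
\begin{aligned}
\mathbb Ee^{-u\langle U,V\rangle}&=(1-12u^2)^{-g/2}\exp\Big\{-u\delta^2+3u^2\delta^2+\frac{u^2(1-6u)^2\delta^2}{1-12u^2}\Big\}\\
&\le\exp\big\{-u\delta^2+\tfrac92u^2(\delta^2+2g)\big\}.
\end{aligned}
$$
The inequality uses $1-12u^2\ge2/3$ and $-\log(1-12u^2)\le18u^2$. Take $u=\delta^2/\{9(\delta^2+2g)\}$. $\square$

### B.3. Proof of Theorem 3.6

*Reduction to finitely many values.* Replace $W_l$ by $\operatorname{sign}(W_l)\,|\{j:|W_j|\le|W_l|\}|$. This map commutes with each $\phi_l$ and preserves $\widehat S$. We may therefore assume that $W\in\{-k,\dots,k\}^k$. Let $Q_\beta$ be its probability mass function. The Gaussian laws of $y$ are mutually equivalent, so all $Q_\beta$ have the same support.

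Put $\alpha=(1-q)/(1+q)$, so that $c_q=\log(1+\alpha)+q\log(1-\alpha)$. For $U\subseteq[k]$, let $K_U$ be the Markov kernel that makes each negative coordinate in $U$ positive, independently with probability $\alpha$. Let $Q_{\beta,U}=Q_\beta K_U$. For $w$ in the common support, $Q_{\beta,U}(w)\ge(1-\alpha)^kQ_\beta(w)>0$, so we may define
$$
\Phi_w(\beta,U)=\log\frac{Q_{\beta,U}(w)}{Q_{\beta^*}(w)}+\frac12\|X(\beta-\beta^*)\|^2-\sum_{l\in U}\log(1+\alpha\operatorname{sign}w_l).
$$
Clearly $\Phi_w(\beta^*,\emptyset)=0$. By Lemma B.2 below, $\Phi_w$ is convex in $\beta$, and it does not decrease when an index $l$ with $\beta\in\mathcal H_l$ is added to $U$.

*Running the martingale.* Let $\omega_l\ge\omega$ be the probability that $M$ visits $\mathcal H_l$. At time 0, independently of $M$, mark each $l$ with probability $\omega/\omega_l$. Let $V_n$ be the set of marked $l$ for which $\mathcal H_l$ has been visited by time $n$. Then $\mathbb P(l\in V_N)=\omega$ for every $l$.

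Fix $w$ in the support and let $J=J(w)=\{l:|w_l|\ge T^a_q(w)\}$. Let $\mathcal F_n$ be generated by the marks and $M_0,\dots,M_n$. The two properties of $\Phi_w$ give
$$
\mathbb E[\Phi_w(M_{n+1},V_{n+1}\cap J)\mid\mathcal F_n]\ge\mathbb E[\Phi_w(M_{n+1},V_n\cap J)\mid\mathcal F_n]\ge\Phi_w(M_n,V_n\cap J).
$$
Also $\Phi_w(M_0,V_0\cap J)\ge0$. Hence $\mathbb E\,\Phi_w(M_N,V_N\cap J)\ge0$.

By (2) and $q<1$, the set $J$ has $|\widehat S(w)|$ positive coordinates and at most $q|\widehat S(w)|$ negative ones. Writing $\mathcal E=\mathbb E\|X(M_N-\beta^*)\|^2$, we obtain
$$
\omega c_q|\widehat S(w)|\le\frac{\mathcal E}2+\mathbb E\log\frac{Q_{M_N,V_N\cap J(w)}(w)}{Q_{\beta^*}(w)}.\tag{8}
$$

*Averaging over $w$.* Fix $\beta$, $V$ and an integer $j\ge0$. Among vectors $w$ with given magnitudes and $|J(w)|=j$, the set $J(w)$ is always the same, because upper level sets are nested. The kernels preserve magnitudes. Summing first over signs and then over magnitudes gives
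$$
\sum_{w:\,|J(w)|=j}Q_{\beta,V\cap J(w)}(w)\le1.
$$
For $\epsilon>0$, it follows that
$$
\mathbb E_{\beta^*}\Big[e^{-\epsilon|J(W)|}\frac{Q_{\beta,V\cap J(W)}(W)}{Q_{\beta^*}(W)}\Big]\le\sum_{j\ge0}e^{-\epsilon j}\le1+\frac1\epsilon.
$$
Jensen's inequality and $|J|\le2|\widehat S|$ now yield
$$
\mathbb E_{\beta^*}\log\frac{Q_{\beta,V\cap J(W)}(W)}{Q_{\beta^*}(W)}\le2\epsilon\,\mathbb E_{\beta^*}|\widehat S|+\log(1+1/\epsilon).
$$
Average (8) over $w\sim Q_{\beta^*}$, and apply this bound to each value of $(M_N,V_N)$. With $\epsilon=\omega c_q/4$, we get
$$
\frac{\omega c_q}2\,\mathbb E_{\beta^*}|\widehat S|\le\frac{\mathcal E}2+\log\Big(1+\frac4{\omega c_q}\Big).\qquad\square
$$

**Lemma B.2.** *The function $\Phi_w(\cdot,U)$ is convex. If $\beta\in\mathcal H_l$ and $l\notin U$, then $\Phi_w(\beta,U\cup\{l\})\ge\Phi_w(\beta,U)$.*

*Proof.* We have $Q_{\beta,U}(w)=\mathbb E_\beta F(y)$ for a function $F\ge0$ that does not depend on $\beta$. Hence
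$$
\log Q_{\beta,U}(w)+\tfrac12\|X(\beta-\beta^*)\|^2=\log\mathbb E_{\beta^*}\big[F(y)\,e^{\langle y-X\beta^*,\,X(\beta-\beta^*)\rangle}\big],
$$
which is convex by Hölder's inequality.

For the second claim, we must show that
$$
Q_{\beta,U\cup\{l\}}(w)\ge(1+\alpha\operatorname{sign}w_l)\,Q_{\beta,U}(w).
$$
If $w_l\le0$, this holds with equality. If $w_l>0$, the left side equals $Q_{\beta,U}(w)+\alpha Q_{\beta,U}(\phi_lw)$. The kernel $K_U$ leaves coordinate $l$ unchanged and commutes with $\phi_l$. Since $W$ is conservative,
$$
Q_{\beta,U}(\phi_lw)=\sum_{v:\,v_l=w_l}Q_\beta(\phi_lv)K_U(v,w)\ge\sum_{v:\,v_l=w_l}Q_\beta(v)K_U(v,w)=Q_{\beta,U}(w).\qquad\square
$$

### B.4. Proof of Theorem 4.2

*(i)* Identify the subspace isometrically with $\mathbb R^d$. Put $L=\lceil s^{1/d}\rceil$ and $h=t/L$. For $l\in S_1$, round each coordinate of $\gamma_l^*/h$ toward zero to obtain $z_l\in\mathbb Z^d$. Set $r_l=hz_l-\gamma_l^*$. Then $\|z_l\|\le L$ and $\|r_l\|^2\le dh^2$.

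Let $R_0=0,R_1,\dots,R_{L^2}$ be a simple random walk on $\mathbb Z^d$, and let $p_l$ be the probability that it visits $z_l$. By Lemma B.3 below, $p_l\ge p$, where
$$
p=c/\log(2L)\quad(d=2),\qquad p=cL^{2-d}\quad(d\ge3).
$$
We take $c=c(d)\le1/2$, so that $p\le L^{2-d}$ in both cases. Independently of the walk, declare each outlier $l$ active with probability $p/p_l$.

Starting from $\beta^*$, repeat the following moves for $n=0,\dots,L^2$.

1. For each active $l$ whose site $z_l$ is first visited at time $n$, move $\beta_l$ to $\beta_l^*\pm r_l$, using a fresh fair sign.
2. If $n<L^2$, move $\beta_0$ to $\beta_0^*+hR_{n+1}$.

Every move has conditional mean zero, so this defines a martingale $M$. A plus sign in move 1 gives $\beta_l=\beta_0^*+hz_l=\beta_0$. Thus $\mathcal H_l$ is visited with probability at least $p/2$ for $l\in S_1$. For $l\in S_0$, it is visited at the start.

Each outlier is moved with probability exactly $p$. Since $X^\top X=I$ and $s\le L^d$,
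$$
\mathbb E\|X(M_N-\beta^*)\|^2=h^2L^2+p\sum_{l\in S_1}\|r_l\|^2\le t^2+L^{2-d}L^d\,\frac{dt^2}{L^2}=(1+d)t^2.
$$
Theorem 3.6 with $\omega=p/2$ gives (i).

*(ii)* Condition on the auxiliary randomness and the held-out subsample, if any. For $u\in\mathbb R^g$, let $v(u)$ be the parameter with reference block $-u$ and all other blocks zero. Every contrast of $v(u)$ equals $u$, and $\|Xv(u)\|\le\|u\|$.

Put $\mu^*=X\beta^*$. Since $\beta^*-v(\gamma_l^*)\in\mathcal H_l$, we have $\Pi_l\mu^*=\Pi_lXv(\gamma_l^*)$. Let $u_1,\dots,u_d$ be an orthonormal basis of the subspace. By Cauchy–Schwarz and orthogonality of the projections,
$$
\sum_l\|\Pi_l\mu^*\|^2\le t^2\sum_{i=1}^d\sum_l\|\Pi_lXv(u_i)\|^2\le t^2\sum_{i=1}^d\|Xv(u_i)\|^2\le dt^2.
$$

Now regard $W$ as a statistic in the larger model $y\sim\mathcal N(\mu,I)$, with $\mu$ unrestricted and null hypotheses $\Pi_l\mu=0$. Under the $l$-th null, the reflection $I-2\Pi_l$ preserves the law of $y$. Definition 4.1 then shows that $W$ is conservative in this model.

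The one-step martingale $M_1=\mu^*\pm\sum_l\Pi_l\mu^*$ lands in all the null spaces with probability at least $1/2$. Theorem 3.6 gives
$$
\mathbb E|\widehat S|\le\frac2{c_q}\big\{dt^2+2\log(1+8/c_q)\big\}.
$$
This bound does not depend on the conditioning. $\square$

**Lemma B.3.** *Let $L\ge1$ be an integer and let $z\in\mathbb Z^d$ satisfy $\|z\|\le L$. Simple random walk from the origin visits $z$ by time $L^2$ with probability at least $c(2)/\log(2L)$ if $d=2$, and at least $c(d)L^{2-d}$ if $d\ge3$.*

*Proof.* The strong Markov property gives
$$
\sum_{n\le L^2}\mathbb P(R_n=z)\le\mathbb P(R\text{ visits }z\text{ by time }L^2)\sum_{n\le L^2}\mathbb P(R_n=0).
$$
The local limit theorem (Lawler, 1991, Theorem 1.2.1) states that, uniformly over $z$ with the parity of $n$,
$$
\mathbb P(R_n=z)=2\Big(\frac d{2\pi n}\Big)^{d/2}e^{-d\|z\|^2/(2n)}+O(n^{-d/2-1}).
$$
For large $L$, the terms with $L^2/2\le n\le L^2$ make the left sum at least a constant times $L^{2-d}$. The sum on the right is $O(\log 2L)$ for $d=2$ and $O(1)$ for $d\ge3$. For the finitely many remaining pairs $(L,z)$, the visiting probability is positive because $\|z\|_1\le\|z\|^2\le L^2$. $\square$

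### B.5. Proof of Corollaries 4.3 and 4.4

*Corollary 4.3.* Parts (ii) and (iii) follow, for every realization of the deviations, by dividing the bounds of Theorem 4.2 by $s$.

For (i), FDR control is Theorem 3.1. Below, constants do not depend on $s$, $k$, $t$ or $b$. Since $\delta^4/(\delta^2+2g\tau^2)\ge\delta^2-2g\tau^2$, we have
$$
\psi(\delta)\le e^{g/9}e^{-\delta^2/(18\tau^2)}.
$$
Each nonzero deviation has density at most $Ct^{-d}$ on the subspace. For distinct outliers $l$ and $j$, a Gaussian integral therefore gives $\mathbb E\psi(\|\gamma_l^*-\gamma_j^*\|)\le C(\tau/t)^d$.

The reference and the nulls together contribute at most $k\psi(\|\gamma_l^*\|)$ to $\Sigma_l$. This is at most $C/k$ unless $\|\gamma_l^*\|\le6\tau\sqrt{\log k}$, an event of probability at most $(6\tau\sqrt{\log k}/t)^d$. Using $(\log k)^{d/2}=O(s)$ and $k\ge s$, we obtain
$$
\mathbb E\rho\le C\big\{(b+1)^{d/2}\,s/t^d+1/s\big\}.
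$$
Since $s/t^d\to0$, we can let $b\to\infty$ slowly enough that $b\,\mathbb E\rho\to0$. Now apply Theorem 3.4(i). $\square$

*Corollary 4.4.* Put $\delta=9\tau\sqrt g$, which is at least (4), and let $t=3\delta$. In the ball of radius $t$ in $\mathbb R^g$, take a maximal $\delta$-separated set containing the origin. The balls of radius $\delta$ around its points cover the ball of radius $t$, so the set has at least $3^g\ge k+1$ points.

Use $s$ of its nonzero points as the deviations. Then $\rho\le1/k$, and Theorem 3.4(ii) applies. For reflection statistics, Theorem 4.2(ii) with $d=g$ gives $\mathbb E|\widehat S|=O(gt^2)=O(\log^2k)$. $\square$

## C. Existing Knockoffs Are Reflection Statistics

*Split Group Knockoff.* Condition on the first subsample and on the knockoff matrix. We take the first-stage estimate $\widehat\beta(\lambda)$ to be bounded and continuous in $\lambda$, as Cao et al. (2024) do. This includes the cross-validated choice, which is constant in $\lambda$.

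Put $u_l(\lambda)=(D\widehat\beta(\lambda))_l/\nu$ and $\zeta=\widetilde A_{\gamma,1}^\top y_2/\sqrt{n_2}$, in the notation of Chen et al. (2026). By their equations (16) and (17), the SGK statistic is $W_l=Z_l\operatorname{sign}(Z_l-\widetilde Z_l)$, where
$$
Z_l=\sup\{\lambda:\|u_l(\lambda)\|>\lambda\},\qquad\widetilde Z_l=\sup\{\lambda:\|u_l(\lambda)+\zeta_l\|>\lambda\}.
$$
By their equation (18), $\zeta$ has diagonal covariance, and $\zeta_l$ has mean zero whenever $\gamma_l=0$. Let $\Pi_l$ project onto the span of the group-$l$ columns of $\widetilde A_{\gamma,1}$. These projections therefore have mutually orthogonal ranges, and $\Pi_l$ annihilates $X\mathcal H_l$. The $l$-th reflection negates $\zeta_l$ and fixes the other blocks of $\zeta$.

Suppose $W_l>0$. Then $\zeta_l\ne0$, $\|u_l(Z_l)\|=Z_l$, and $\|u_l(Z_l)+\zeta_l\|\le Z_l$. The parallelogram law gives $\|u_l(Z_l)-\zeta_l\|>Z_l$. By continuity, $\widetilde Z_l>Z_l$ after the reflection. So $W_l$ is negated and the other statistics are unchanged.

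*Group knockoffs.* Reparametrize (1) by $(\beta_0,\gamma)$ and work in the orthogonal complement of the columns of $\beta_0$. Let $\bar X$ be the resulting design for $\gamma$. A group knockoff matrix satisfies
$$
\widetilde X^\top\widetilde X=\bar X^\top\bar X,\qquad\bar X^\top\widetilde X=\bar X^\top\bar X-\Lambda,
$$
with $\Lambda$ symmetric and block diagonal. Hence $\Delta=\bar X-\widetilde X$ satisfies
$$
\Delta^\top\Delta=2\Lambda,\qquad\Delta^\top\bar X=\Lambda,\qquad\Delta^\top(\bar X+\widetilde X)=0.
$$
Let $\Pi_l$ project onto the span of the group-$l$ columns of $\Delta$. The first identity makes the ranges mutually orthogonal, and the second shows that $\Pi_l$ annihilates $X\mathcal H_l$. With the third, they show that the $l$-th reflection swaps group $l$ with its copy and fixes all other columns. The sufficiency and antisymmetry conditions of Dai & Barber (2016) then give $W(y-2\Pi_ly)=\phi_lW(y)$.
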